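\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\SC}{sc}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathfrak P}
\newcommand{\B}{\mathcal B}
\newcommand{\Q}{\mathcal Q}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}

\title{Identifiability of Logistic Bifactor and Item Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

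\begin{abstract}
Bifactor and other item factor models for binary responses are commonly fitted with the logit link, but their identifiability theory rests on the probit link. This paper gives conditions for global identifiability under the logit link, with normal traits and finitely many items. The results hold at every parameter value that meets the conditions, with no exceptional null set. If three items are known to measure a single trait, and the test does not split into independent parts, then all intercepts, the number of factors and the loadings up to rotation are identifiable. No rank condition is needed, and $J$ items can carry $J-2$ factors. Without such anchor items, the same conclusion holds for sufficiently long tests with bounded parameters, together with a Lipschitz bound that is free of the test length and the number of factors. In both settings, necessary and sufficient conditions are obtained for the standard and extended bifactor models. They are weaker than the probit conditions and allow testlets with one or two items.
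\end{abstract}

\section{Introduction}

An item factor model explains the responses to binary items by a vector of normally distributed latent traits. In its bifactor form (Holzinger and Swineford, 1937; Gibbons and Hedeker, 1992), an item measures a general trait and at most one group trait. The testlet model (Bradlow, Wainer and Wang, 1999) makes the two loadings proportional within a group. The extended bifactor model (Jeon, Rijmen and Rabe-Hesketh, 2013) lets the group traits correlate, and the two-tier model (Cai, 2010) has several general traits. In assessment practice these models are commonly fitted with the logit link (e.g., DeMars, 2006), as special cases of the multidimensional two-parameter logistic model (Reckase, 2009).

Estimates from such a fit can be interpreted only if the response distribution determines the parameters. Fang, Guo, Xu, Ying and Zhang (2021) characterized identifiability of the linear and probit bifactor models and gave partial results for their extensions. They left the logit link open. Their method reduces a probit model to thresholds and tetrachoric correlations, after which the problem is algebraic. No such reduction exists for the logit link, because the sum of a normal and a logistic variable is not normal. Li, Gibbons and Ro\v{c}kov\'a (2023) point to the same obstacle. The logistic results known to us concern a single trait, treat the traits as fixed parameters, or are asymptotic in the number of items; see Section~\ref{sec:connections}.

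Since the two links are numerically close, one might expect the same conditions for both. We show that the conditions differ. Under the probit link, latent variance specific to an item can be exchanged for error variance, and rank conditions such as that of Anderson and Rubin (1956) serve to exclude this exchange. Under the logit link, the responses themselves can exclude it. We prove that one unidimensional triple of items does so for an entire connected test (Theorem~\ref{thm:anchor}), and that a long test needs no such triple (Theorem~\ref{thm:long}). Necessary and sufficient conditions for the bifactor models follow in both settings (Theorems~\ref{thm:bifactor} and~\ref{thm:extended}). Short tests without an anchor triple are not covered.

The proofs count sign changes instead of ranks. Two logistic response curves, each smoothed by an arbitrary amount of normal noise, cross at most three times. Three items supply enough test functions to detect any such difference. An item identified in this way then passes the same ability on to the next latent dimension.

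Section 2 treats the general logistic item factor model, and Section 3 the bifactor model and its extensions. Section 4 contains remarks on sharpness and related work, and Section 5 a discussion. Proofs are in the appendices.

\section{Logistic Item Factor Model}

Consider $J$ items with intercept vector $d$, loading matrix $A$ and traits $\eta\sim N(0,\Sigma)$. Put $Z=A\eta$ and $C=A\Sigma A^T$. Given $Z$, the responses are independent, with
\begin{equation}\label{model}
P(Y_j=1\mid Z)=\sigma(d_j+Z_j),\qquad \sigma(x)=(1+e^{-x})^{-1}.
\end{equation}
The law of $Y$ depends only on $(d,C)$. It is described by the probabilities
\[
\pi_S=P(Y_j=1\text{ for all }j\in S),\qquad S\subseteq\{1,\dots,J\}.
\]
The parameter space
\[
\PP=\{(d,C)\mid d\in\R^J,\ C\text{ positive semidefinite}\}
\]
contains the models with every number of factors. Knowing $C$ is the same as knowing the minimal number of factors, $\rank C$, and the loadings up to rotation.

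\begin{definition}
Two parameter values are \emph{equivalent} if they give the same law of $Y$. A value is \emph{identifiable} in a parameter space if no other value in that space is equivalent to it. Two values \emph{agree on} an item set $S$ if they have the same $d[S]$ and $C[S,S]$.
\end{definition}

The \emph{covariance graph} joins items $j\ne k$ when $C_{jk}\neq0$. It is observable, because $C_{jk}$ has the sign of $\Cov(Y_j,Y_k)$ (Lemma~\ref{lem:pair}). It is connected exactly when the test cannot be split into two independent parts.

\subsection{Tests with three anchor items}

Let $R$ be a set of three items that are specified to measure a single trait. The corresponding parameter space is
\[
\PP_R=\{(d,C)\in\PP\mid \rank C[R,R]\le1\}.
\]
The slopes and intercepts of these \emph{anchor items} are unknown, and the other items are unrestricted. We use two conditions on the true value.
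\begin{itemize}
\item[A1] $C_{kk}>0$ for all $k\in R$.
\item[A2] The covariance graph is connected.
\end{itemize}

\begin{theorem}\label{thm:anchor}
Let $(d,C)\in\PP_R$ satisfy A1. Every equivalent value in $\PP_R$ agrees with $(d,C)$ on the connected component that contains $R$. In particular, under A1 and A2, $(d,C)$ is identifiable in $\PP_R$.
\end{theorem}

The classical three-indicator rule (Bollen, 1989) asks for three pure items on every factor. Theorem~\ref{thm:anchor} asks for three pure items on one factor. The other factors may be unknown in number, may have one indicator each, and need not be correlated with the anchor trait. The rank of $C$ can be as large as $J-2$, and no bound is placed on any parameter.

The infinitesimal form of the theorem also holds.

\begin{proposition}\label{prop:info}
Under A1 and A2, consider a path in $\PP_R$ that starts at $(d,C)$ with a nonzero derivative. Then some $\pi_S$ has a nonzero derivative along it.
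\end{proposition}

Hence the Fisher information is nonsingular in any smooth parametrization whose map into $\PP_R$ has an injective derivative at the true value.

\subsection{Tests without anchor items}

Prior knowledge of an anchor triple can be replaced by test length. For $M\geq1$, call item $j$ \emph{$(M,N)$-supported} if there is a set $\mathcal N$ of $N$ other items such that
\[
|d_i|\le M,\quad C_{ii}\le M\quad(i\in\mathcal N\cup\{j\}),\qquad |C_{jk}|\ge 1/M\quad(k\in\mathcal N).
\]
This is a condition on the true value only.

\begin{theorem}\label{thm:long}
For every $M\ge1$ there are constants $N(M)$ and $K(M)$ with the following property. Let $J$ be arbitrary, let $(d,C)$ and $(\tilde d,\tilde C)$ be any values in $\PP$, and let $j$ and $k$, possibly equal, be $(M,N(M))$-supported under $(d,C)$. Then
\begin{equation}\label{stab}
\min\big\{1,\ |d_j-\tilde d_j|+|C_{jk}-\tilde C_{jk}|\big\}
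\le K(M)\max_{|S|\le4}|\pi_S-\tilde\pi_S|.
\end{equation}
In particular, $(d,C)$ is identifiable in $\PP$ under the following condition.
\begin{itemize}
\item[A3] For some $M$, every item is $(M,N(M))$-supported.
\end{itemize}
\end{theorem}

The conclusion is exact for a finite test. The competing value may be arbitrarily large, and either value may have as many factors as items. The constants come from a compactness argument and are not explicit.

\begin{remark}
With $n$ respondents, Hoeffding's inequality shows that the sample versions of all $\pi_S$ with $|S|\le4$ have maximal error $O_p\{(\log J/n)^{1/2}\}$. Fit them in the maximum norm over $\PP$, to within $1/n$ of the infimum. If A3 holds with a fixed $M$ and $\log J=o(n)$, then \eqref{stab} gives the same rate uniformly over all entries of $d$ and $C$.
\end{remark}

The two theorems give a common reduction for structured models.

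\begin{corollary}\label{cor:transfer}
Consider any family of values $(d,A,\Sigma)$ in model \eqref{model}. Suppose that the family lies in $\PP_R$ and the true value satisfies A1 and A2, or that the true value satisfies A3. Then a member of the family is equivalent to the true value if and only if it has the same $d$ and the same $A\Sigma A^T$.
\end{corollary}

In other words, the logistic model is then identifiable exactly when the linear factor model with \emph{known} unique variances is.

\section{Bifactor Model and Extensions}

In this section, identifiability is understood up to reversing the signs of factors.

\subsection{Standard bifactor model}

The items are partitioned into blocks $\B_0,\B_1,\dots,\B_G$. The blocks $\B_1,\dots,\B_G$ are the testlets. The block $\B_0$, which may be empty, holds the \emph{stand-alone} items, which are specified to have no group factor. Such items occur in tests that mix single questions with passages, and as the reference domain of the bifactor-$(S-1)$ model of Eid et al.\ (2017). The model is \eqref{model} with
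\begin{equation}\label{bifactor}
Z_j=a_j\eta_0\quad(j\in\B_0),\qquad Z_j=a_j\eta_0+b_j\eta_g\quad(j\in\B_g,\ g\ge1),
\end{equation}
where $\eta_0,\dots,\eta_G$ are independent standard normal variables. We set $b_j=0$ on $\B_0$. Following Fang et al.\ (2021), define for testlets
\begin{itemize}
\item $\Q_g=\{j\in\B_g\mid b_j\ne0\}$;
\item $\HH_1=\{g\ge1\mid a[\B_g]\neq0\}$;
\item $\HH_3=\{g\ge1\mid a[\B_g]\text{ and }b[\B_g]\text{ are linearly independent}\}$.
\end{itemize}
Call an item \emph{$M$-regular} if $|d_j|,|a_j|,|b_j|\le M$ and $|a_j|\ge1/M$. We consider two designs.
\begin{itemize}
\item[D1] At least three stand-alone items have $a_j\neq0$.
\item[D2] For some $M\geq 1$, each block has at least $N^*(M)$ $M$-regular items outside it.
\end{itemize}
The constant $N^*(M)$ depends only on $M$ and is defined in Appendix~\ref{app:bifactor}. In both designs, all remaining item parameters are arbitrary.

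\begin{theorem}\label{thm:bifactor}
Under D1 or D2, the logistic bifactor model is identifiable if and only if both of the following hold.
\begin{itemize}
\item[L1] Some stand-alone item has $a_j\ne0$, or $|\HH_1|\ge3$, or $\HH_3\neq\emptyset$, or $\Q_g=\emptyset$ for all $g\in\HH_1$.
\item[L2] For each testlet $g$, either $a_j\neq0$ for all $j\in\B_g$, or $a_jb_j\ne0$ for some $j\in\B_g$, or $|\Q_g|\ge3$.
\end{itemize}
\end{theorem}

Condition L1 fixes the general factor and is automatic under D1. Condition L2 concerns only testlets with a zero general loading. Thus a test whose general loadings are all nonzero is always identifiable under D1, and is identifiable under D2 whenever $G\ge3$. By comparison, Theorem 6 of Fang et al.\ (2021) shows that the probit model requires $|\Q_g|\ge3$ for every testlet.

\begin{example}
A test has three stand-alone items and any number of two-item testlets, and all loadings are nonzero. The logistic model is identifiable at every such value. The probit model is identifiable at none, since only the product of the two standardized group loadings of a testlet enters the tetrachoric correlations.
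\end{example}

\begin{example}
Green and Yang (2018) considered two testlets with constant nonzero loadings within each. Here $|\HH_1|=2$ and $\HH_3=\emptyset$, so L1 fails. Different loading matrices give the same $C$, and neither the logit link nor a longer test removes the problem.
\end{example}

\subsection{Extended bifactor model}

Now let $G\geq2$, and let $(\eta_1,\dots,\eta_G)$ in \eqref{bifactor} have an unknown positive definite correlation matrix $\Sigma_G$, while remaining independent of $\eta_0$.

\begin{theorem}\label{thm:extended}
Suppose that D1 and A2 hold, or that A3 holds. The logistic extended bifactor model is identifiable if and only if both of the following hold.
\begin{itemize}
\item[E1] $\Q_g\neq\emptyset$ for all $g=1,\dots,G$.
\item[E2] Some stand-alone item has $a_j\neq0$, or $|\HH_3|\ge2$.
\end{itemize}
\end{theorem}

One indicator per group factor is therefore enough, even with unrestricted correlations. For the probit model, Fang et al.\ (2021, Theorem 8) showed that at least two are necessary.

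\subsection{Higher-order, testlet and two-tier models}

In the first two of these models, the anchor triple is part of the usual specification.

In a higher-order model, $Z_j=a_j\zeta_g$ for $j\in\B_g$, where $\zeta_1,\dots,\zeta_G$ are standardized first-order factors. Suppose that all $a_j\neq0$, the correlation graph of the $\zeta_g$ is connected, and one factor has at least three items. Theorem~\ref{thm:anchor} identifies all item parameters and the correlation matrix of the first-order factors. The upper levels are identifiable exactly when this matrix determines them.

In the testlet model, $Z_j=a_j(\eta_0+\gamma_g\eta_g)$ with $a_j\ne0$ and $\gamma_g>0$. Suppose that $\B_0=\emptyset$ and some testlet has at least three items. Then the model is identifiable if and only if $G\ge3$. Indeed, $C$ is identifiable by Theorem~\ref{thm:anchor}. For $G\ge3$, its entries between testlets determine $a$, and its diagonal then determines $\gamma$. For $G=2$, the slopes of the two testlets can be multiplied by $c$ and $1/c$, with $c$ near one, and $\gamma$ adjusted to preserve $C$. The case $G=1$ is similar.

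In the two-tier model, three stand-alone items specified to load only on the same primary factor form an anchor triple. Under A1 and A2, or under A3, Corollary~\ref{cor:transfer} reduces identifiability to uniqueness of the factorization $C=A\Sigma A^T$. No row-deletion condition is needed.

\section{Remarks}

\subsection{Sharpness}

\begin{itemize}
\item \emph{Two anchors do not suffice in Theorem~\ref{thm:anchor}.} Let $J=3$, $d=0$ and $Z=(a_1\eta_0,\ a_2\eta_0,\ a_3\eta_0+b_3\eta_1)$, with four positive coefficients. Since $Y$ and $1-Y$ have the same law, that law has three free probabilities. A continuous map from an open subset of $\R^4$ to $\R^3$ is not injective.
\item \emph{Condition A2 cannot be dropped.} An isolated item has two parameters and contributes one probability.
\item \emph{Theorems~\ref{thm:anchor} and~\ref{thm:long} fail for the probit link.} Take $j\notin R$, $c>1$ and a new standard normal factor $W$. Replacing $(d_j,Z_j)$ by $(cd_j,\ cZ_j+\sqrt{c^2-1}\,W)$ leaves the probit law unchanged.
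\item \emph{The order four in \eqref{stab} is minimal.} If $d=0$, three-way margins are determined by two-way margins. If $C$ is also positive definite, a small change in $C_{11}$ can be offset in all two-way margins by small changes in the $C_{1k}$, by Lemma~\ref{lem:pair}.
\end{itemize}

\subsection{Extensions}

The identifiability conclusions of Theorems~\ref{thm:anchor} and~\ref{thm:long} carry over to the graded response model $P(Y_j>k\mid Z)=\sigma(d_j^{(k)}+Z_j)$. One dichotomization of each item identifies $C$, and the univariate margins then identify the other thresholds.

\subsection{Connections}\label{sec:connections}

For a single random trait, San Mart\'in and Rolin (2013) and San Mart\'in, Rolin and Castro (2013) obtained identification from the monotonicity of low-order response probabilities. Step 1 in the proof of Theorem~\ref{thm:anchor} is an argument of this kind, and we claim no novelty for the unidimensional case. Suzuki (2026) decomposed the kernel of the Fisher information in the multidimensional logistic model into rotations, excess dimensions and a remainder. That paper shows that the remainder vanishes for one trait and at least three positive slopes. By \eqref{stab}, it vanishes in every dimension under A3.

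Chen, Li and Zhang (2020) and Cui and Xu (2026a) studied structured models in which the traits are fixed parameters, so that no integration over traits occurs. Cui and Xu (2026b) showed that, when the trait distribution is unrestricted, exact identifiability fails almost everywhere, while the ambiguity is at most of order $\exp\{-c(\log J)^2\}$ under regularity conditions. Some restriction on the trait distribution is thus needed for exact results such as ours.

The idea that non-normality can identify a latent variable model goes back to Reiers\o l (1950). There, continuous observations reveal a whole characteristic function, whereas here each item is seen at one threshold. Our sign-change tools are from Karlin (1968) and Karlin and Studden (1966). Following the sign of a third logarithmic derivative under Gaussian smoothing, as in Lemma~\ref{lem:third}, is an idea from work on correlation inequalities (Ellis, Monroe and Newman, 1976; Ellis and Newman, 1976). The algebraic part of Theorem~\ref{thm:extended} is essentially in the supplement of Fang et al.\ (2021).

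\section{Discussion}

Under the logit link, the item variances that the probit link hides can be recovered from the responses. Three anchor items accomplish this for any connected test, and a long test accomplishes it without anchors. For test construction, three stand-alone items guarantee identifiability of a logistic bifactor model with nonzero general loadings, whatever the sizes of the testlets.

Two questions remain open. We have no numerical value for $N(M)$, and do not know whether it can be taken independent of $M$. We also do not know whether the probit conditions suffice at every parameter value for a short logistic bifactor test without anchors. Finally, where the probit conditions fail, identification relies on the shape of the link and on normality of the traits. We expect estimates in that case to be imprecise at moderate sample sizes and sensitive to misspecification.

\appendix

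\section{Preliminary Results}

Throughout, $\xi$ is standard normal with density $\phi$, and $\epsilon$ is an independent standard logistic variable. Tildes mark a competing parameter value, and primes mark derivatives. Reversing the scoring of item $j$ replaces $(d_j,Z_j)$ by $(-d_j,-Z_j)$.

Let $\Psi$ be smooth and bounded, with bounded derivatives. By the Gaussian interpolation formula (Price, 1958), the derivative of $\E\Psi(d+Z)$ along a segment in $\PP$ with direction $(v,\Delta)$ is
\begin{equation}\label{price}
D_{v,\Delta}\E\Psi=\sum_i v_i\,\E\partial_i\Psi+\frac12\sum_{i,k}\Delta_{ik}\,\E\partial_i\partial_k\Psi .
\end{equation}
The right side is defined for every symmetric $\Delta$. It is linear in $(v,\Delta)$ and continuous in $(d,C)$. Suppose that $p_n,\tilde p_n\to p$ in $\PP$ and $(\tilde p_n-p_n)/r_n\to(v,\Delta)$. Integrating along segments gives
\begin{equation}\label{quot}
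\{\pi_S(\tilde p_n)-\pi_S(p_n)\}/r_n\to D_{v,\Delta}\pi_S(p).
\end{equation}

\begin{lemma}\label{lem:pair}
For $j\ne k$ and fixed $d_j,d_k,C_{jj},C_{kk}$, the covariance of $Y_j$ and $Y_k$ is strictly increasing in $C_{jk}$ and vanishes at $C_{jk}=0$. Hence equivalent values have off-diagonal entries of the same signs. They agree on $S$ as soon as they have the same $(d_j,C_{jj})$ for all $j\in S$.
\end{lemma}

\begin{proof}
By \eqref{price}, the derivative is $\E\sigma'(d_j+Z_j)\sigma'(d_k+Z_k)>0$.
\end{proof}

\subsection{Crossings of response curves}

For a right-continuous function $h$, let $\SC(h)$ be the largest $r$ for which there are $x_0<\dots<x_r$ with $h(x_{i-1})h(x_i)<0$ for all $i$. If $\SC(h)=r<\infty$, there are $s_1<\dots<s_r$ such that $h(u)\prod_i(u-s_i)$ does not change sign. We call these the \emph{change points}.

We use the variation diminishing property (Karlin, 1968, Chapter 5, Theorem 3.1). If a kernel $k$ is totally positive and $\mu$ is a positive measure, then $x\mapsto\int k(x,y)h(y)\,d\mu(y)$ has at most $\SC(h)$ sign changes, provided that the integral converges absolutely. The Gaussian convolution kernel is totally positive. So is $\sigma(x-y)=e^x/(e^x+e^y)$, by Cauchy's determinant formula.

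\begin{lemma}\label{lem:third}
For $\kappa\in\{1,2\}$ and $t\geq0$, let $\ell(x,t)=\log\E\sech^\kappa\{(x+\sqrt t\,\xi)/2\}$. Then $\ell$ is even in $x$, and $\ell_{xxx}(x,t)>0$ for $x>0$.
\end{lemma}

\begin{proof}
Each derivative of $\sech^\kappa(x/2)$ equals that function times a polynomial in $\tanh(x/2)$. Therefore each $x$-derivative of $\ell$ of order at least one is bounded and continuous on $\R\times[0,\infty)$. The heat equation for $e^\ell$ gives $\ell_t=\frac12(\ell_{xx}+\ell_x^2)$. Differentiating three times, we find that $w=\ell_{xxx}$ satisfies
\[
w_t=\tfrac12w_{xx}+\ell_x w_x+3\ell_{xx}w .
\]
This is a linear parabolic equation with bounded coefficients, and $w$ is a bounded solution. Evenness gives $w(0,t)=0$. Since $\ell_{xx}(x,0)=-(\kappa/4)\sech^2(x/2)$, we have $w(x,0)>0$ for $x>0$. The maximum principle for bounded solutions gives $w\ge0$ on $\{x>0,\ t>0\}$, and the strong maximum principle gives $w>0$ there (Protter and Weinberger, 1967, Chapter 3).
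\end{proof}

Write $F_t(x)=\E\sigma(x+\sqrt t\,\xi)$ for the distribution function of $\epsilon+\sqrt t\,\xi$.

\begin{lemma}\label{lem:cross}
\begin{itemize}
\item[(a)] The law of $m+\alpha\epsilon+\beta\xi$, with $\alpha,\beta\ge0$, determines $(m,\alpha,\beta)$.
\item[(b)] If $a\ne0$ and $(d,a,t)\neq(\tilde d,\tilde a,\tilde t)$, then $h(u)=F_t(d+au)-F_{\tilde t}(\tilde d+\tilde au)$ is not identically zero, and $\SC(h)\le3$.
\item[(c)] If $(c_0,c_1,c_2)\ne0$, then $(c_0+c_1x)F_t'(x)+c_2F_t''(x)$ has at most three zeros.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The characteristic function is $e^{imz-\beta^2z^2/2}\pi\alpha z/\sinh(\pi\alpha z)$. As $z\to\infty$, the logarithm of its modulus is $-\beta^2z^2/2-\pi\alpha z+O(\log z)$. This determines $\beta$ and $\alpha$, and $m$ is the mean.

(b) If $a\tilde a\le0$, then $h$ is strictly monotone. Otherwise we may take $a,\tilde a>0$, and $h\not\equiv0$ by (a). By symmetry, assume $t/a^2\ge\tilde t/\tilde a^2=:\beta^2$, and put $\tau=t-a^2\beta^2$. Then $h(u)=\E h_0(u+\beta\xi)$, where
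\[
h_0(u)=F_\tau(d+au)-\sigma(\tilde d+\tilde au).
\]
Thus $\SC(h)\le\SC(h_0)$, and $h_0$ has the sign of $\logit F_\tau(d+au)-\tilde d-\tilde au$. For $\tau=0$ this last function is affine.

For $\tau>0$, write $\ell=\ell(\cdot,\tau)$ with $\kappa=1$. From $\sigma(x)=\frac12e^{x/2}\sech(x/2)$ and a shift of the normal variable,
\[
F_\tau(x)=\tfrac12\exp\{x/2+\tau/8+\ell(x+\tau/2)\}.
\]
Since $1-F_\tau(x)=F_\tau(-x)$,
\[
\logit F_\tau(x)=x+\ell(x+\tau/2)-\ell(x-\tau/2).
\]
By Lemma~\ref{lem:third}, $\ell''(x)$ is a strictly increasing function of $|x|$. So $(\logit F_\tau)''$ vanishes only at zero. Rolle's theorem shows that $h_0$ has at most three zeros.

(c) Divide by $F_t'>0$ to get $c_0+c_1x+c_2(\log F_t')'$. The case $c_2=0$ is clear. Otherwise, since $\sigma'(x)=\frac14\sech^2(x/2)$, Lemma~\ref{lem:third} with $\kappa=2$ shows that the second derivative has exactly one zero. Rolle's theorem applies again.
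\end{proof}

\subsection{Separating sets of items}

Let $U$ be a standard normal variable that is jointly normal with $Z$. For an item set $S$, let $\V(S,U)$ be the space of functions $u\mapsto\E\{H(Y_S)\mid U=u\}$, where $H$ ranges over all real functions of $Y_S$.

\begin{definition}
The set $S$ \emph{separates along} $U$ if the only bounded right-continuous $h$ with $\SC(h)\le3$ and $\int fh\phi=0$ for all $f\in\V(S,U)$ is $h=0$.
\end{definition}

It is sufficient that, for all $r\le3$ and $s_1<\dots<s_r$, some $f\in\V(S,U)$ has the sign of $\prod_i(u-s_i)$.

\begin{lemma}\label{lem:sep}
\begin{itemize}
\item[(a)] Three items separate along $U$ if they are independent given $U$ and their curves $g_k(u)=P(Y_k=1\mid U=u)$ are strictly monotone.
\item[(b)] Let $S$ separate along $U$, and let $k\notin S$. Suppose that $Z_k=\alpha U+\beta W$, where $\alpha\beta\neq0$ and $W$ is standard normal and independent of $(U,Z_S)$. Then $S\cup\{k\}$ separates along $W$.
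\end{itemize}
\end{lemma}

\begin{proof}
(a) The space contains $\pm\prod_{k\le r}\{g_k(u)-g_k(s_k)\}$.

(b) Let $\SC(h)\le3$, and suppose that $\E\{H(Y_S)Y_kh(W)\}=0$ for every $H$. Then
\[
h^*(u)=\int\sigma(d_k+\alpha u+\beta w)h(w)\phi(w)\,dw
\]
is orthogonal to $\V(S,U)$. By variation diminishing, $\SC(h^*)\le3$, so $h^*=0$. Differentiating in $u$ shows that the convolution of $\sigma'$ with a rescaling of $h\phi$ is zero. The Fourier transform $\pi z/\sinh(\pi z)$ of $\sigma'$ has no real zeros. Hence $h=0$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $S$ separate along $U$, and let $j\notin S$. Suppose that $Z_j=\alpha U+V$, where $\alpha\ne0$ and $V\sim N(0,t)$, $t\ge0$, is independent of $(U,Z_S)$.
\begin{itemize}
\item[(a)] Suppose that an equivalent value has $\tilde Z_j=\tilde\alpha\tilde U+\tilde V$, with $\tilde V\sim N(0,\tilde t)$ independent of $(\tilde U,\tilde Z_S)$. If $(\tilde U,\tilde d_S+\tilde Z_S)$ has the law of $(U,d_S+Z_S)$, then $(\tilde d_j,\tilde\alpha,\tilde t)=(d_j,\alpha,t)$.
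\item[(b)] Suppose that $v[S]=0$, $\Delta[S,S]=0$ and $\Delta_{kj}=\lambda\Cov(Z_k,U)$ for $k\in S$. If $D_{v,\Delta}\pi_T=0$ for all $T\subseteq S\cup\{j\}$, then $v_j=\Delta_{jj}=\lambda=0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Equating $\E\{H(Y_S)Y_j\}$ under the two values shows that $F_t(d_j+\alpha u)-F_{\tilde t}(\tilde d_j+\tilde\alpha u)$ is orthogonal to $\V(S,U)$. Apply Lemma~\ref{lem:cross}(b).

(b) Put $\Psi=\E\{H(Y_S)\mid Z_S\}$, and evaluate $F_t'$ and $F_t''$ at $d_j+\alpha U$. By \eqref{price},
\[
0=v_j\E\Psi F_t'+\tfrac12\Delta_{jj}\E\Psi F_t''+\lambda\sum_{k\in S}\Cov(Z_k,U)\,\E(\partial_k\Psi)F_t'.
\]
Gaussian integration by parts shows that the last sum is $\E U\Psi F_t'-\alpha\E\Psi F_t''$. So the bounded function
\[
(v_j+\lambda u)F_t'(d_j+\alpha u)+(\tfrac12\Delta_{jj}-\lambda\alpha)F_t''(d_j+\alpha u)
\]
is orthogonal to $\V(S,U)$. By Lemma~\ref{lem:cross}(c), its three coefficients vanish.
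\end{proof}

\section{Proofs for the Logistic Item Factor Model}

We first record a single-crossing fact. Suppose that $\int h\phi=0$ and $h(u)$ has the sign of $c_0+c_1u$. If $c_1=0$, then $c_0=0$. In all cases,
\begin{equation}\label{single}
\int hf\phi\ \text{ has the sign of }c_1\text{ for every bounded, strictly increasing }f.
\end{equation}
For $c_1\neq0$, this follows on replacing $f$ by $f-f(-c_0/c_1)$.

\begin{proof}[Proof of Theorem~\ref{thm:anchor}]
Let $(\tilde d,\tilde C)\in\PP_R$ be equivalent to $(d,C)$. By Lemma~\ref{lem:pair}, the two covariance graphs coincide.

\textbf{Step 1: the anchors.} Write $Z_k=a_kU_0$ and $\tilde Z_k=\tilde a_k\tilde U_0$ for $k\in R$. After reversing scores we may assume that all $a_k>0$. By Lemma~\ref{lem:pair}, we may then take all $\tilde a_k>0$. Put $f_k(u)=\sigma(d_k+a_ku)$, and define $\tilde f_k$ likewise. The difference $h_k=\tilde f_k-f_k$ has mean zero and has the sign of an affine function with slope $\tilde a_k-a_k$. Equality of the two-way probabilities gives
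\[
\int h_k\tilde f_l\,\phi+\int h_lf_k\,\phi=0\qquad(k\ne l).
\]
By \eqref{single}, the signs of any two of the three numbers $\tilde a_k-a_k$ sum to zero. Hence all three numbers are zero, and then $\tilde d_k=d_k$.

\textbf{Step 2: a path from the anchors.} We use induction on the graph distance from $R$. Suppose that the values agree on the items at distance less than $m$, and let $j$ be at distance $m\geq 1$. Choose a shortest path $j_1,\dots,j_m=j$ from $R$. Only $Z_{j_1}$ is correlated with $U_0$, and $Z_{j_i}$ and $Z_{j_l}$ are uncorrelated when $|i-l|\ge2$.

Gram--Schmidt orthogonalization gives independent standard normal variables $U_0,\dots,U_{m-1}$ with
\begin{equation}\label{path}
Z_{j_i}=\alpha_iU_{i-1}+\beta_iU_i\quad(i<m),\qquad Z_j=\alpha_mU_{m-1}+V,
\end{equation}
where $V$ is independent of $U_0,\dots,U_{m-1}$ and all $\alpha_i,\beta_i$ are nonzero. To verify this, suppose that $U_0,\dots,U_{i-1}$ have been constructed. The variable $Z_{j_i}$ is uncorrelated with $U_0,\dots,U_{i-2}$ but correlated with its predecessor, so $\alpha_i\neq0$. If $i<m$, then $Z_{j_{i+1}}$ is correlated with $Z_{j_i}$ but not with $U_0,\dots,U_{i-1}$, so the residual of $Z_{j_i}$ is not zero.

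\textbf{Step 3: propagation.} By Lemma~\ref{lem:sep}(a), $R$ separates along $U_0$. Applying Lemma~\ref{lem:sep}(b) repeatedly, we see that $S=R\cup\{j_1,\dots,j_{m-1}\}$ separates along $U_{m-1}$. The competing value has the same graph and agrees with the true value on $S$. It therefore has a representation \eqref{path} in which $\tilde U_{m-1}$ is the same linear function of $\tilde Z_S$ as $U_{m-1}$ is of $Z_S$. Lemma~\ref{lem:step}(a) gives $\tilde d_j=d_j$ and $\tilde C_{jj}=C_{jj}$. Lemma~\ref{lem:pair} completes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:info}]
Let $(v,\Delta)$ be the derivative of the path, and suppose that every $\pi_S$ has derivative zero. By \eqref{quot}, $D_{v,\Delta}\pi_S=0$ for all $S$.

For $k\in R$, the slope $a_k$ has a derivative $\dot a_k$ along the path. Step 1 above, with $h_k=(v_k+\dot a_ku)\sigma'(d_k+a_ku)$ and with $f_l$ in place of $\tilde f_l$, shows that $(v,\Delta)$ vanishes on $R$.

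Now follow the same induction. At distance one, fix $l\in R$. The identity $C_{kj}=C_{kl}C_{lj}/C_{ll}$, $k\in R$, holds along the path, so $\Delta_{kj}$ is proportional to $a_k=\Cov(Z_k,U_0)$. At greater distances, note that when $C_{kj}=0$ the derivative of $\Cov(Y_k,Y_j)$ is a positive multiple of $\Delta_{kj}$, so that $\Delta_{kj}=0$. Thus both $\Delta_{kj}$ and $\Cov(Z_k,U_{m-1})$ vanish for $k\in S\setminus\{j_{m-1}\}$, while $\Cov(Z_{j_{m-1}},U_{m-1})\ne0$.

In both cases Lemma~\ref{lem:step}(b) gives $v_j=\Delta_{jj}=0$. Once this is known for two items, \eqref{price} applied to their joint probability shows that their off-diagonal entry of $\Delta$ is zero. Hence $(v,\Delta)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}]
Write $\delta$ for the maximum in \eqref{stab}. We first treat $j=k$. If the claim fails for some $M$, then for each $n$ there are two parameter values and an $(M,n)$-supported item, labelled $0$, such that
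\[
n\delta_n<\min(1,e_n),\qquad e_n=|d_0-\tilde d_0|+|C_{00}-\tilde C_{00}|.
\]
Reverse scores so that $C_{0k}\geq1/M$ for all $n$ neighbors. This multiplies $\delta_n$ by at most 16, so we still have $\delta_n\to0$ and $\delta_n/e_n\to0$.

\textbf{Step 1: an exchangeable limit.} Normalize the competing value by
\[
\omega_i=(1+\tilde C_{ii})^{-1/2},\qquad \tau_i=\omega_i\tilde d_i,\qquad \Gamma_{ik}=\omega_i\omega_k\tilde C_{ik}.
\]
Its responses are the indicators of $\omega_i\epsilon_i-\omega_i\tilde Z_i\le\tau_i$, with independent logistic $\epsilon_i$. The variable on the left has mean zero and variance at most $\pi^2/3$. For item 0 and its neighbors, the probability of this event stays away from 0 and 1 when $n$ is large. So the $\tau_i$ are bounded, by Chebyshev's inequality.

Label each neighbor $k$ by $(d_k,C_{kk},C_{0k},\omega_k,\tau_k,\Gamma_{0k})$, and each pair of neighbors by $(C_{kl},\Gamma_{kl})$. The labels lie in fixed compact sets. By Ramsey's theorem, for each $m$ and all large $n$ there are $m$ neighbors whose labels differ by at most $1/m$, and whose pair labels do as well. Number these neighbors $1,\dots,m$, let $m\to\infty$, and pass to a subsequence along which all labels and the parameters of item 0 converge. We obtain two positive semidefinite arrays on $\{0,1,2,\dots\}$, each invariant under permutations of $\{1,2,\dots\}$.

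In such an array, let $c$ be the covariance of two neighbors, $e$ their covariance with item 0, and $c_0$ the variance of item 0. Averaging over many neighbors gives $c\ge0$ and $e^2\le cc_0$. Also, $c$ is at most the variance of a neighbor. The array is therefore the covariance of variables $a_iU+b_iW_i$, where $U,W_0,W_1,\dots$ are independent standard normal, $b_i\geq0$, and $a_1=a_2=\dots=\sqrt c$. For the true limit, $e\geq1/M$ gives $a_0,a_1>0$. The response curves of the two limits are
\[
g_i(u)=F_{b_i^2}(d_i+a_iu),\qquad
\tilde g_i(u)=P(\omega_i\epsilon+\tilde b_i\xi\le\tau_i+\tilde a_iu),
\]
where $\omega_i^2+\tilde a_i^2+\tilde b_i^2=1$. This normalization makes the limiting thresholded variables continuously distributed, so the response probabilities converge. Hence
\begin{equation}\label{moments}
\int g_1^m\phi=\int\tilde g_1^m\phi\quad(m\le4),\qquad
\int g_0g_1^m\phi=\int\tilde g_0\tilde g_1^m\phi\quad(m\le3).
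\end{equation}

\textbf{Step 2: the two limits coincide.} The response covariances in the true limit are positive, so $\tilde a_0,\tilde a_1>0$. Each $\tilde g_i$ is thus a distribution function, and is a weak limit of curves of the form in Lemma~\ref{lem:cross}(b). Strict signs at finitely many continuity points persist along the approximating sequence, so $\SC(\tilde g_i-g_i)\le3$.

By \eqref{moments}, $\int\tilde g_1^2\phi<\int\tilde g_1\phi$. Hence $\tilde g_1$ is not a unit step, and so it is continuous. Suppose that $h=\tilde g_1-g_1\not\equiv0$, with change points $s_1,\dots,s_r$, $r\le3$. Take a polynomial $P$ with $P'(x)=\prod_i\{x-g_1(s_i)\}$. Both curves are nondecreasing, and they are equal at each $s_i$. Thus $P'(x)$ has the sign of $\prod_i(u-s_i)$ whenever $x$ lies strictly between $g_1(u)$ and $\tilde g_1(u)$. It follows that $P(\tilde g_1)-P(g_1)$ has one sign and is not identically zero. Since $\deg P\le4$, this contradicts \eqref{moments}. So $\tilde g_1=g_1$.

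By Lemma~\ref{lem:sep}(a), the items $\{1,2,3\}$ separate along $U$, and their space $\V$ is spanned by $1,g_1,g_1^2,g_1^3$. The second part of \eqref{moments} now gives $\tilde g_0=g_0$. By Lemma~\ref{lem:cross}(a),
\[
(\omega_i,\tau_i,\tilde b_i)/\tilde a_i=(1,d_i,b_i)/a_i .
\]
In particular $\omega_i>0$, and the normalization can be undone. The restrictions $p_n$ and $\tilde p_n$ of the two parameter values to items $0,\dots,5$ therefore converge to the same point $p$.

\textbf{Step 3: the derivative at the limit is injective.} Let $r_n=\|\tilde p_n-p_n\|_1\ge e_n$. Along a subsequence, $(\tilde p_n-p_n)/r_n\to(v,\Delta)\ne0$. Since $\delta_n/r_n\to0$, \eqref{quot} gives $D_{v,\Delta}\pi_S(p)=0$ for $|S|\le4$.

Write $F,F',F''$ for $F_{b_1^2}$ and its derivatives, evaluated at $d_1+a_1U$, and put $h_i=v_iF'+\frac12\Delta_{ii}F''$. For $S\subseteq\{1,\dots,5\}$ with $|S|=m\le4$,
\begin{equation}\label{lin}
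\sum_{i\in S}\E h_iF^{m-1}+\sum_{\{i,k\}\subseteq S,\ i\ne k}\Delta_{ik}\,\E (F')^2F^{m-2}=0 .
\end{equation}
The case $m=2$ gives $\Delta_{ik}=\lambda_i+\lambda_k$, where $\lambda_i=-\E h_iF/\E(F')^2$. Gaussian integration by parts gives
\[
(m-1)\E(F')^2F^{m-2}=\E(UF'/a_1-F'')F^{m-1}\qquad(m\ge1).
\]
So \eqref{lin} becomes $\sum_{i\in S}\E h_i^*F^{m-1}=0$, where
\[
h_i^*=(v_i+\lambda_iU/a_1)F'+(\tfrac12\Delta_{ii}-\lambda_i)F''.
\]
If all $m$-element sums of five numbers vanish for some $1\le m\le4$, then the five numbers vanish. Hence each $h_i^*$ is orthogonal to $1,F,F^2,F^3$. By separation and Lemma~\ref{lem:cross}(c), $v_i=\lambda_i=\Delta_{ii}=0$. Thus $(v,\Delta)$ vanishes on $\{1,\dots,5\}$.

The equations for $S=\{0,k\}$ now show that $\Delta_{0k}$ is the same for $k=1,\dots,5$. Lemma~\ref{lem:step}(b), with $S=\{1,2,3\}$ and $j=0$, gives $v_0=\Delta_{00}=\Delta_{0k}=0$. This contradicts $(v,\Delta)\neq0$, and proves \eqref{stab} for $j=k$ with some constant $K_0$.

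\textbf{Step 4: off-diagonal entries.} Let $j\ne k$ be supported. We may assume $K_0\delta<1$, since otherwise \eqref{stab} is trivial. The restrictions of both values to $\{j,k\}$ then lie in a compact convex set that depends only on $M$. On that set, $\E\sigma'(d_j+Z_j)\sigma'(d_k+Z_k)$ is bounded below by a positive constant. Integrating \eqref{price} for $\pi_{\{j,k\}}$ between the two values bounds $|C_{jk}-\tilde C_{jk}|$ by a constant times $\delta+K_0\delta$.
\end{proof}

\section{Proofs for the Bifactor Models}\label{app:bifactor}

Items in one testlet are not independent given $\eta_0$, so Lemma~\ref{lem:sep}(a) needs a supplement.

\begin{lemma}\label{lem:close}
For every $M$ there is $\rho>0$ such that three $M$-regular items of one block separate along $\eta_0$ whenever their vectors $(d_k,a_k,b_k)$ are within distance $\rho$ of each other.
\end{lemma}

\begin{proof}
For small $\rho$ the three $a_k$ have one sign, which we take to be positive. For $m=0,\dots,3$, let $q_m(u)$ be the probability, given $\eta_0=u$, that the first $m$ responses are 1 and the others are 0. Then
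\[
q_m(u)=e^{A_mu}\int\frac{\exp\{\sum_{k\le m}(d_k+b_kz)\}}{\prod_{k=1}^3(1+e^{d_k+a_ku+b_kz})}\,\phi(z)\,dz,
\qquad A_m=\sum_{k\le m}a_k .
\]
For $r\le3$, let $W_r(u)=\det\{q_m^{(i)}(u)/q_m(u)\}_{0\le i,m\le r}$. By dominated convergence, $q_m^{(i)}/q_m$ tends to $A_m^i$ as $u\to-\infty$ and to $(A_m-A_3)^i$ as $u\to\infty$, locally uniformly in the item parameters. So $W_r$ extends continuously to $u=\pm\infty$, jointly with the parameters. At these two points it is a positive Vandermonde determinant.

Suppose that all three items have the same parameters $(d,a,b)$. Then $q_m(u)=\E e^{mX}(1+e^X)^{-3}$, with $X\sim N(d+au,b^2)$. If $b=0$, the Wronskian of $q_0,\dots,q_r$ is a positive multiple of that of $1,e^{au},\dots,e^{rau}$, which is positive. If $b\neq0$, the $i$th $u$-derivative of the density of $X$ is that density times a polynomial of degree $i$ with positive leading coefficient. The integral Cauchy--Binet formula then writes the Wronskian as the integral of
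\[
\det(e^{mx_l})_{0\le m,l\le r}\ \prod_{l<l'}(x_{l'}-x_l)
\]
against a positive density. This integrand is positive almost everywhere. So $W_r>0$ in both cases.

By compactness, $W_0,\dots,W_3$ are positive on $[-\infty,\infty]$ for all triples of $M$-regular items that are close enough. Positivity of the successive Wronskians implies $\det\{q_m(u_l)\}_{0\le m,l\le r}>0$ for $u_0<\dots<u_r$ (Karlin and Studden, 1966, Chapter XI, Theorem 1.1). Evaluated at the points $s_1,\dots,s_r,u$, this determinant is a member of $\V$ with the sign of $\prod_i(u-s_i)$.
\end{proof}

Cover the set of $M$-regular parameter vectors by $n_M$ sets of diameter less than $\rho$, and define
\[
N^*(M)=\max\{N(2M^2),\ 4n_M+1\}.
\]

\begin{proof}[Proof of Theorem~\ref{thm:bifactor}]
Let $(\tilde d,\tilde a,\tilde b)$ be equivalent to the true value. Let $I$ consist of the items with $a_j\ne0$, together with $\Q_g$ for each testlet that contains an item with $a_kb_k\neq0$. Under D1 or D2, $I$ is a component of the covariance graph.

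We use the following observation twice. Suppose that the values agree on a subset of one testlet, that $\tilde a=ca$ there, and that $a$ and $b$ are linearly independent there. Then
\begin{equation}\label{rank}
(1-c^2)aa^T+bb^T=\tilde b\tilde b^T
\end{equation}
on that subset, and comparing ranks gives $c^2=1$.

\textbf{Step 1: the values agree on $I$, and $a_j=0$ implies $\tilde a_j=0$.} Under D1, agreement follows from Theorem~\ref{thm:anchor}. If $a_j=0$ and $k$ is an anchor, Lemma~\ref{lem:pair} gives $\tilde a_j\tilde a_k=0$, so $\tilde a_j=0$.

Under D2, every $M$-regular item is $(2M^2,N(2M^2))$-supported. By Theorem~\ref{thm:long}, the values agree on the regular items. Their covariances between blocks are nonzero, so they have $\tilde a_k\ne0$. If $a_j=0$, comparison with a regular item in another block gives $\tilde a_j=0$.

Fix a block $\B_g$. The regular items outside it include either three from different blocks, or three from one block that are close in the sense of Lemma~\ref{lem:close}. Call this triple $S$. In both cases $S$ separates along $\eta_0$.

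In the first case, the three equations $\tilde a_k\tilde a_l=a_ka_l$ give $\tilde a[S]=\pm a[S]$. In the second case, comparison with a regular item in another block gives $\tilde a[S]=ca[S]$ for some $c$. If $C[S,S]$ has rank one, then both values lie in $\PP_S$, and Theorem~\ref{thm:anchor} gives agreement on all of $I$. If it has rank two, then \eqref{rank} gives $c=\pm1$.

We may therefore assume that $\tilde a[S]=a[S]$, after reversing $\tilde\eta_0$ if necessary. For $j\in\B_g$ with $a_j\ne0$, Lemma~\ref{lem:step}(a) with $U=\eta_0$ gives $(\tilde d_j,\tilde a_j,|\tilde b_j|)=(d_j,a_j,|b_j|)$. Suppose also that some $k\in\B_g$ has $a_kb_k\ne0$. Choose the sign of $\tilde\eta_g$ so that $\tilde b_k=b_k$. By Lemma~\ref{lem:sep}(b), $S\cup\{k\}$ separates along $\eta_g$. Lemma~\ref{lem:step}(a) with $U=\eta_g$ then covers the items of $\Q_g$ with $a_j=0$. Since $g$ was arbitrary, Lemma~\ref{lem:pair} gives agreement on $I$.

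\textbf{Step 2: sufficiency.} Assume L1 and L2. Call an item \emph{null} if $a_j=b_j=0$. A non-null item outside $I$ lies in a set $\Q_g$ on which $a=\tilde a=0$, and L2 gives $|\Q_g|\ge3$. Any three items of this set form an anchor triple for both values. By Theorem~\ref{thm:anchor}, the values agree on it. So they agree on all non-null items.

We next show that $\tilde a=\pm a$. If a stand-alone item $k$ has $a_k\ne0$, this follows from $\tilde a_j\tilde a_k=a_ja_k$ for all $j$, including $j=k$. If $|\HH_1|\ge3$, it follows from the covariances between three testlets. Otherwise D2 holds and $|\HH_1|=2$. Then $\tilde a=ca$ on one of these two testlets and $\tilde a=a/c$ on the other. If $\HH_3\neq\emptyset$, then \eqref{rank} gives $c^2=1$. If $b$ vanishes on both testlets, their variances give $c^2\le1$ and $c^{-2}\le1$.

It follows that $\tilde b=\pm b$ on the non-null items of each testlet. If a null item $j$ lies in testlet $g$, then L2 provides some $k\in\Q_g$. Lemma~\ref{lem:pair} gives $\tilde b_j\tilde b_k=0$, so $\tilde b_j=0$. Every null item therefore has $\tilde Z_j=0$, and so $\tilde d_j=d_j$.

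\textbf{Step 3: necessity.} Suppose that L1 fails. Then D2 holds, and after relabelling $\HH_1=\{1,2\}$, with $b=\gamma_ga$ on $\B_g$ for $g=1,2$ and $\gamma_1\ne0$. For $c$ slightly greater than one, put
\[
(\tilde a,\tilde b)=\Big(ca,\ \sqrt{1+\gamma_1^2-c^2}\,a\Big)\text{ on }\B_1,\qquad
(\tilde a,\tilde b)=\Big(a/c,\ \sqrt{1+\gamma_2^2-c^{-2}}\,a\Big)\text{ on }\B_2 .
\]
This changes $a$ and preserves $C$.

Suppose that L2 fails for testlet $g$. Then $|\Q_g|\le2$, and the items of $\Q_g$ are independent of all the others. If $|\Q_g|\le1$, let $j$ be its member or, if it is empty, an item of $\B_g$ with $a_j=0$. Any change in $b_j$ can be offset by a change in $d_j$. If $\Q_g=\{j,k\}$, let $d_j$ and $d_k$ vary with $b_j$ and $b_k$ so as to preserve the univariate margins. Then $\pi_{\{j,k\}}$ is continuous in $(b_j,b_k)$, and by \eqref{single} it is strictly monotone in $b_k$. By the intermediate value theorem, any small change in $b_j$ can be offset by a change in $b_k$.
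\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extended}]
By Corollary~\ref{cor:transfer}, it remains to decide when $C$ determines $(a,b,\Sigma_G)$. We regard normal variables as vectors, with covariance as the inner product.

Assume E1 and E2, and let $\tilde C=C$. Then $Z_j\mapsto\tilde Z_j$ extends to a linear isometry $T$ of the spans. If a stand-alone item has $a_j\neq0$, then $T\eta_0=\pm\tilde\eta_0$. Otherwise take distinct $g,h\in\HH_3$. The map $T$ sends the plane spanned by $\eta_0,\eta_g$ onto the plane spanned by $\tilde\eta_0,\tilde\eta_g$, and likewise for $h$. In each model the two planes meet in the line of the general factor, so again $T\eta_0=\pm\tilde\eta_0$. Hence $\tilde a=\pm a$, and $T(b_j\eta_g)=\tilde b_j\tilde\eta_g$ for $j\in\B_g$. By E1, $T\eta_g=\pm\tilde\eta_g$ for every $g$. This determines $b$ and $\Sigma_G$ up to signs.

If $\Q_g=\emptyset$, the correlations of $\eta_g$ do not enter $C$ and can be perturbed. Suppose finally that E1 holds and E2 fails, with $\HH_3\subseteq\{1\}$. For $g\ge2$, the variables $Z_j$, $j\in\B_g$, span a line generated by $\zeta_g=\eta_g+c_g\eta_0$ for some $c_g$. Put
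\[
\tilde\eta_0=\eta_0\cos s+\eta_1\sin s,\qquad \tilde\eta_1=-\eta_0\sin s+\eta_1\cos s .
\]
For $g\geq2$, let $\tilde\eta_g$ be the normalized component of $\zeta_g$ orthogonal to $\tilde\eta_0$. For small $s$, these factors are linearly independent and give an extended bifactor representation of the same $Z$. For $j\in\Q_1$, the loading $\tilde a_j=a_j\cos s+b_j\sin s$ varies with $s$. So the model is not identifiable.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\hspace*{-1.5em}Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 5, 111--150.

Bollen, K. A. (1989). \emph{Structural Equations with Latent Variables}. Wiley.

Bradlow, E. T., Wainer, H. and Wang, X. (1999). A Bayesian random effects model for testlets. \emph{Psychometrika} 64, 153--168.

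Cai, L. (2010). A two-tier full-information item factor analysis model with applications. \emph{Psychometrika} 75, 581--612.

Chen, Y., Li, X. and Zhang, S. (2020). Structured latent factor analysis for large-scale data: identifiability, estimability, and their implications. \emph{J. Amer. Statist. Assoc.} 115, 1756--1770.

Cui, C. and Xu, G. (2026a). Statistical analysis of block structured latent variable models. arXiv:2608.10328.

Cui, C. and Xu, G. (2026b). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

DeMars, C. E. (2006). Application of the bi-factor multidimensional item response theory model to testlet-based tests. \emph{J. Educ. Meas.} 43, 145--168.

Eid, M., Geiser, C., Koch, T. and Heene, M. (2017). Anomalous results in G-factor models: explanations and alternatives. \emph{Psychol. Methods} 22, 541--562.

Ellis, R. S., Monroe, J. L. and Newman, C. M. (1976). The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Comm. Math. Phys.} 46, 167--182.

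Ellis, R. S. and Newman, C. M. (1976). Quantum mechanical soft springs and reverse correlation inequalities. \emph{J. Math. Phys.} 17, 1682--1683.

Fang, G., Guo, J., Xu, X., Ying, Z. and Zhang, S. (2021). Identifiability of bifactor models. \emph{Statist. Sinica} 31, 2309--2330.

Gibbons, R. D. and Hedeker, D. R. (1992). Full-information item bi-factor analysis. \emph{Psychometrika} 57, 423--436.

Green, S. and Yang, Y. (2018). Empirical underidentification with the bifactor model: a case study. \emph{Educ. Psychol. Meas.} 78, 717--736.

Holzinger, K. J. and Swineford, F. (1937). The bi-factor method. \emph{Psychometrika} 2, 41--54.

Jeon, M., Rijmen, F. and Rabe-Hesketh, S. (2013). Modeling differential item functioning using a generalization of the multiple-group bifactor model. \emph{J. Educ. Behav. Statist.} 38, 32--60.

Karlin, S. (1968). \emph{Total Positivity}, Vol. I. Stanford University Press.

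Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

Li, J., Gibbons, R. and Ro\v{c}kov\'a, V. (2023). Sparse Bayesian multidimensional item response theory. arXiv:2310.17820.

Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. \emph{IRE Trans. Inform. Theory} 4, 69--72.

Protter, M. H. and Weinberger, H. F. (1967). \emph{Maximum Principles in Differential Equations}. Prentice-Hall.

Reckase, M. D. (2009). \emph{Multidimensional Item Response Theory}. Springer.

Reiers\o l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

San Mart\'in, E. and Rolin, J.-M. (2013). Identification of parametric Rasch-type models. \emph{J. Statist. Plann. Inference} 143, 116--130.

San Mart\'in, E., Rolin, J.-M. and Castro, L. M. (2013). Identification of the 1PL model with guessing parameter: parametric and semi-parametric results. \emph{Psychometrika} 78, 341--379.

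Suzuki, J. (2026). Selecting the number of ability dimensions in item response theory using singular BIC. arXiv:2610.26144.

\endgroup
\end{document}
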